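\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\U}{\mathcal U}
\newcommand{\risk}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\CS}{\mathcal C}
\newcommand{\s}{\mathbf s}
\newcommand{\Vb}{V^{\rm blind}}
\newcommand{\Va}{V^{\rm aware}}
\newcommand{\KL}{{\rm KL}}

\title{Fair Classification with More Groups than Samples:\\ The Exact Phase Diagram, and When Group-Blindness Is Free}
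\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness guarantees for classifiers are usually proved group by group, so they need many observations from every protected group. Intersecting several attributes can produce more groups than observations.

We determine the exact limiting risk that can be attained from $N$ observations on $K$ exchangeable groups under a finite-sample, distribution-free fairness guarantee. For unfairness measures that average over groups, the optimal risk is a staircase with steps at $N=K^{1/2},K^{2/3},K^{3/4},\ldots$ Its levels solve a hierarchy of moment problems and descend to the group-blind Bayes fair risk. Using the sensitive attribute at prediction time gains nothing until $N$ is of order $K$, where its value is given by an empirical Bayes formula. One algorithm attains the whole diagram for equal or generic group sizes. Matching lower bounds hold at each individual population.

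In particular, for equal groups and mean squared disparity, $N\gg\sqrt K$ observations suffice to learn a provably fair classifier with the group-blind Bayes fair risk, although almost every group may be unobserved. We also give non-asymptotic bounds and the exact group-blind risk for the worst-group disparity, whose critical sample size is of order $K\log K$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier can treat each protected attribute evenly and still treat their intersections unevenly \citep{kearns}. Crossing ethnicity, sex, age, disability, language and region produces a very large number $K$ of groups. In a sample of size $N$, most of them may appear once or not at all.

\citet{hou} asked for the best accuracy compatible with a fairness guarantee that holds in finite samples and without distributional assumptions. They also asked what is lost when the sensitive attribute is hidden at prediction time, the group-blind scenario. For two groups they found that blindness increases the minimax excess risk. For $K$ groups they gave an upper bound and left optimality open. That bound needs many observations in every group, and it is vacuous when $N\le K$.

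This paper takes up their question for many groups:
\begin{center}
\it When most groups are absent from the data, how accurate can a provably fair classifier be,\\ and what is the sensitive attribute worth?
\end{center}

We require fairness under every distribution and at every sample size. We evaluate accuracy when the $K$ groups are drawn from a population $\Pi$ of groups, which formalizes that the name of a group reveals nothing before data are seen. Table~\ref{tab:main} gives the answer.

In the table, $\Vb$ and $\Va$ are the Bayes fair risks without and with the attribute. The number $V_m$ is the smallest risk of a blind classifier that is fair for every population having the same first $m$ moments as $\Pi$. The number $W(\nu)$ is the smallest risk of a fair rule that sees an individual's covariates and a Poisson sample of average size $\nu$ from that individual's group.

\begin{table}[h]
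\centering
\begin{tabular}{llcc}\hline
Regime & Sample size, as $K\to\infty$ & Group-blind & Group-aware\\\hline
$({\rm S}_m)$, $m=1,2,\ldots$ & $K^{1-1/m}\ll N\ll K^{1-1/(m+1)}$ & $V_m$ & $V_m$\\
$({\rm S}_\infty)$ & $N=K^{1-o(1)}$ and $N\ll K$ & $\Vb$ & $\Vb$\\
$({\rm L}_\nu)$, $0<\nu<\infty$ & $N/K\to\nu$ & $\Vb$ & $W(\nu)$\\
$({\rm L}_\infty)$ & $N\gg K$ & $\Vb$ & $\Va$\\\hline
\end{tabular}
\caption{The optimal limiting risk $V^{*G}$ in scenario $G\in\{{\rm blind},{\rm aware}\}$.}
\label{tab:main}
\end{table}

The paper makes three contributions.
\begin{enumerate}
\item We prove Table~\ref{tab:main} for demographic parity, equality of opportunity and predictive equality, under a broad class of averaged unfairness measures. The values are exact limits. No smoothness or margin condition is used, and the lower bounds apply even to algorithms that know $\Pi$.

\item We show that Bayes optimal blind classification is possible with a vanishing number of observations per group. Consider demographic parity with equal group sizes. The sharp threshold is $\sqrt K$ for the mean squared disparity. For the mean absolute disparity, a single population can have infinitely many phase transitions, and excess risk $\epsilon$ takes $K^{1-\Theta(\epsilon)}$ observations in the worst case.

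\item For the worst-group disparity used by Hou and Zhang, we find the exact blind risk when $N\sim\tau K\log K$ and the covariate space is finite. It is the risk of the best classifier that stays fair on a Kullback--Leibler neighborhood of the groups. The radius is $\log\{\tau/(\tau-1)\}$ for $\tau>1$ and infinite otherwise.
\end{enumerate}

\subsection{Related Works}

Finite-sample, distribution-free fair classification was developed by \citet{li} and \citet{hou}, and two-group minimax theory also by \citet{zeng}. Guarantees for several groups, including those of \citet{xian} and \citet{zhang}, depend on the amount of data in each group. Subgroup fairness and multicalibration \citep{kearns,hebert} accommodate many groups when the family of subgroups has low complexity. The family of all unions of $K$ groups has VC dimension $K$, so that approach needs $N\gtrsim K$ here. The first level $V_1$ of our hierarchy is in the spirit of fairness without demographics \citep{hashimoto}.

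The closest sublinear results concern auditing and inference. \citet{paes} test a given model for disparities across $K$ groups with order $\sqrt K$ observations. \citet{lee} find the same square-root boundary for distribution-free inference on a regression function. \citet{kline} use low-order moments to bound the prevalence of discrimination among employers who each receive only a few applications. These works do not learn a fair classifier or determine its best possible risk.

Several of our tools come from property testing and empirical Bayes.
\begin{itemize}
\item Moment matching as a source of indistinguishability goes back to \citet{lepski}, \citet{rask} and \citet{valiant}.
\item The exponents $1-1/m$ arise in estimating R\'enyi entropies \citep{acharya}. \citet{tian} recover a population of parameters from its moments.
\item Maximizing over a confidence set follows \citet{berger} and, for mixing distributions, \citet{ignatiadis}.
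\item Reducing many parallel decisions to a single Bayes problem is the idea of \citet{robbins}.
\end{itemize}
What is new here is the exact solution of the constrained learning problem, including the value of the sensitive attribute.

\textbf{Organization.} Section~\ref{sec:prelim} describes the model. Section~\ref{sec:framework} defines the frontiers, presents the algorithm and states the main theorems. Section~\ref{sec:dp} specializes to demographic parity, and Section~\ref{sec:disc} lists open problems. Proofs are in the Supplement.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model Set-up}

The data are $N$ independent copies of $(X,A,Y)\sim P$. The covariate $X$ lies in a standard Borel space $\X$, the group $A$ in $[K]=\{1,\ldots,K\}$, and the label $Y$ in $\{0,1\}$. A classifier $f:\X\times[K]\to[0,1]$ gives the probability of predicting $1$. It is \emph{blind} if it ignores its second argument. Its risk is $\risk_P(f)=\E|Y-f(X,A)|$. Algorithms see the group labels of the training data in both scenarios.

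Fix $\Y_0=\{0,1\}$ for demographic parity, $\Y_0=\{1\}$ for equality of opportunity, or $\Y_0=\{0\}$ for predictive equality. The group and overall acceptance rates are
\[u_k=\E[f(X,A)\mid A=k,Y\in\Y_0],\qquad c=\E[f(X,A)\mid Y\in\Y_0].\]

\begin{Definition}[Unfairness Measure]\label{def:U}
Let $\varphi:[0,1]^2\to\mathbb R$ be continuous, convex in its first argument and zero on the diagonal. Suppose that $Z\mapsto\E\varphi(Z,\E Z)$ is convex on $[0,1]$-valued random variables. The unfairness of $f$ is
\[\U_P(f)=\sum_{k\in[K]}P(A=k,Y\in\Y_0)\,\varphi(u_k,c).\]
\end{Definition}

\begin{Example}
The choice $\varphi(u,c)=|u-c|^q$ is allowed for every $q\ge1$. For $q=1$ it gives twice the subgroup unfairness of \citet{kearns} over all unions of groups. For $q=2$ it gives the mean squared disparity. With $H$ the binary entropy, $\varphi(u,c)=H(c)-H(u)$ gives, under demographic parity, the mutual information between decision and group \citep{kamishima}.
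\end{Example}

\begin{Definition}[$(\alpha,\delta)$-Fair Algorithm]
An algorithm with output $\hat f$ is $(\alpha,\delta)$-fair if $\Prob(\U_P(\hat f)\le\alpha)\ge1-\delta$ for every distribution $P$ on $\X\times[K]\times\{0,1\}$.
\end{Definition}

This is the criterion of \citet{hou}, imposed on all distributions. In particular, the group proportions are unknown and unrestricted. The numbers $\alpha>0$ and $\delta\in(0,1)$ are fixed throughout.

We describe a group by a finite measure $\xi$ on $\Z=\X\times\{0,1\}$. Its total mass $|\xi|$ is the relative size of the group, and $\xi/|\xi|$ is the law of $(X,Y)$ within it.

\begin{Definition}[Population of Groups]
A \emph{population} $\Pi$ is the law of a random finite measure $\xi$ on $\Z$ with $\E|\xi|=1$. We write $\mu=\E\xi$. It generates a distribution with $K$ groups through independent draws $\xi_1,\ldots,\xi_K\sim\Pi$:
\begin{equation}\label{eq:model}
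P(A=k,(X,Y)\in\cdot)=\xi_k(\cdot)\Big/\sum_{j\in[K]}|\xi_j|.
\end{equation}
The population is \emph{balanced} if $|\xi|=1$ almost surely. It is \emph{regular} if $|\xi|$ is bounded by a constant $B$, $\xi$ almost surely has a density with respect to one fixed $\sigma$-finite measure, and $\mu(\X\times\Y_0)>0$.
\end{Definition}

The denominator in \eqref{eq:model} vanishes with probability tending to zero, and $P$ is then arbitrary. Statements about limiting risk assume \eqref{eq:model} with a regular $\Pi$. Their probabilities refer to the groups, the data and the randomness of the algorithm.

\subsection{Notation}

We write $a\ll b$ for $a/b\to0$, and $\xi f=\int f(x)\,d\xi(x,y)$. Let $\xi^\circ$ be the restriction of $\xi$ to $\X\times\Y_0$. For $f:\X\to[0,1]$ put
\[\Psi(\xi,f)=\int|y-f(x)|\,d\xi,\qquad \Phi(\xi,f,c)=|\xi^\circ|\,\varphi\big(\xi^\circ f/|\xi^\circ|,c\big),\]
with $\Phi=0$ if $|\xi^\circ|=0$. For a random group $\xi$ and a random function $F:\X\to[0,1]$ applied to its members, define
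\begin{equation}\label{eq:pair}
\risk(F)=\E\Psi(\xi,F),\qquad \U(F)=\E\Phi(\xi,F,c),\qquad c=\E\xi^\circ F/\E|\xi^\circ|.
\end{equation}
When $\xi\sim\Pi$ and $F=f$ is fixed, we write $\risk_\Pi(f)$ and $\U_\Pi(f)$.

For a $K$-group distribution $Q$, let $\Pi_Q$ be the law of $\xi=KQ(A=I,\cdot)$, where $I$ is uniform on $[K]$. With $F=f(\cdot,I)$, formula \eqref{eq:pair} returns $\risk_Q(f)$ and $\U_Q(f)$.

\section{A Unified Framework with Many Groups}\label{sec:framework}

\subsection{Bayes, Moment and Empirical Bayes Frontiers}

\begin{Definition}[Bayes and Empirical Bayes Frontiers]
Let $\xi\sim\Pi$. Given $\xi$, let $S$ be a Poisson point process on $\Z$ with intensity $\nu\xi$. We define $\Vb$, $W(\nu)$ and $\Va$ as the infimum of $\risk(F)$ subject to $\U(F)\le\alpha$, over $F$ of the forms $g(\cdot)$, $g(\cdot,S)$ and $g(\cdot,\xi)$ respectively. We put $W(\infty)=\Va$.
\end{Definition}

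\begin{Definition}[Moment Frontier]
Let $\M_m$ be the set of populations $\Pi'$ with $\E_{\Pi'}|\xi|^{m+1}<\infty$ and $\E_{\Pi'}\xi^{\otimes j}=\E_\Pi\xi^{\otimes j}$ for $1\le j\le m$. For $f:\X\to[0,1]$ put
\[\U_m(f)=\sup_{\Pi'\in\M_m}\U_{\Pi'}(f),\qquad V_m=\inf\{\risk_\Pi(f):\U_m(f)\le\alpha\}.\]
\end{Definition}

For a balanced population, $\E\xi^{\otimes m}$ is the joint law of $m$ members of one group. Thus $\U_m(f)$ is the largest unfairness that $m$-tuples of group-mates cannot rule out. At the first level,
\begin{equation}\label{eq:U1}
\U_1(f)=\int\varphi(f(x),c)\,d\mu^\circ .
\end{equation}
Jensen's inequality gives ``$\le$'', and the population $\xi=\delta_z$ with $z\sim\mu$ gives equality. So the first level treats every individual as a separate group.

\begin{Proposition}[Ordering of the Frontiers]\label{prop:order}
Let $\Pi$ be regular.
\begin{enumerate}
\item The Bayes $\alpha$-fair risk $\inf\{\risk_P(f):\U_P(f)\le\alpha\}$ converges in probability to $\Vb$ when $f$ ranges over blind classifiers, and to $\Va$ when $f$ ranges over all classifiers.
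\item $V_1\ge V_2\ge\cdots$ and $V_m\to\Vb$.
\item $W$ is continuous and non-increasing on $[0,\infty]$, and $W(0)=\Vb$.
\end{enumerate}
\end{Proposition}

\subsection{A Universal Algorithm}

The algorithm builds a confidence set for $P$ from statistics that ignore the names of the groups. It then selects the most accurate rule that is fair throughout this set.

\textbf{Cells and rules.} Identify $\X$ with a Borel subset of $\{0,1\}^{\mathbb N}$. The \emph{cells of level $l$} partition $\Z$ according to $y$ and the first $l$ bits of $x$. A \emph{simple rule of level $l$} is a function $g(x,\s)\in[0,1]\cap\mathbb Q$ of the first $l$ bits of $x$ and of a vector $\s$ of cell counts, constant in $\s$ outside a finite set.

Enumerate the simple rules, together with their levels, as $g_1\equiv1/2,g_2,g_3,\ldots$ In the blind scenario, list only those that ignore $\s$. Also enumerate as $(l_i,\s_i)$, $i\ge1$, all pairs of a level and a count vector of that level.

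\textbf{Statistics.} Let $J$ be an independent Poisson process of unit rate, and put $\nu_l=\min\{l,(N-N^{2/3})/K\}$. Let $S_{k,l}$ be the level-$l$ count vector of group $k$ among the first $J(K\nu_l)$ observations. A rule $g_i$ of level $l$ defines the classifier $f_i(x,k)=g_i(x,S_{k,l})$. Put
\[T_i=\#\{k:S_{k,l_i}=\s_i\},\qquad \Lambda_i=K\nu_1^{|\s_i|},\]
where $|\s_i|$ is the total count. The symbols $\Prob_Q$ and $\E_Q$ refer to these constructions on an unlimited stream of observations from $Q$.

\begin{algorithm}[h]
\caption{Fair Classification with Many Groups}\label{alg:main}
\begin{algorithmic}
\State{\bf Input:} The data, $K$, $\alpha$, $\delta$ and the scenario $G$.
\State{\bf Step 1:} If $J(N-N^{2/3})>N$, return $1/2$.
\State{\bf Step 2:} Let $\CS$ be the set of $K$-group distributions $Q$ such that
\[(T_i-\E_QT_i)^2\le 2^{i+1}\delta^{-1}\Lambda_i^{1/2}\,\E_QT_i\quad\text{for all }i\le K\text{ with }\Lambda_i\ge1.\]
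If $\CS$ is empty, return $1/2$.
\State{\bf Step 3:} Call $i\le K$ admissible if $\Prob_Q(\U_Q(f_i)>\alpha)\le 2^{-i-1}\delta$ for all $Q\in\CS$.
\State{\bf Output:} $\hat f=f_i$ for the first admissible $i$ that minimizes $\sup_{Q\in\CS}\E_Q\risk_Q(f_i)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} establishes what is statistically attainable, and we make no claim about its running time. Section~\ref{sec:dp} gives two explicit procedures.

\subsubsection{Fairness Guarantee}

\begin{Theorem}[Fairness Guarantee]\label{thm:fair}
Algorithm~\ref{alg:main} is $(\alpha,\delta)$-fair for every $N$ and $K$, in both scenarios.
\end{Theorem}

\subsubsection{Risk Analysis}

The intermediate steps of the staircase use one more condition.

\begin{Assumption}[Equal or Generic Sizes]\label{ass:size}
Either $\Pi$ is balanced, or $\X$ is finite and no nonzero polynomial on $\mathbb R^{\Z}$ vanishes on the support of $\Pi$.
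\end{Assumption}

The second case holds whenever $\Pi$ has a Lebesgue density.

\begin{Theorem}[Risk Upper Bound]\label{thm:upper}
Let $\Pi$ be regular and satisfy Assumption~\ref{ass:size}. In every regime of Table~\ref{tab:main} and for every $\epsilon>0$, Algorithm~\ref{alg:main} satisfies
\[\Prob\big(\risk_P(\hat f)\le V^{*G}+\epsilon\big)\to1.\]
Assumption~\ref{ass:size} is used only in $({\rm S}_m)$ with $2\le m<\infty$. Without it, the conclusion holds there with $V_{m-1}$ in place of $V_m$.
\end{Theorem}

\subsection{Risk Lower Bound}

\begin{Theorem}[Risk Lower Bound]\label{thm:lower}
Let $\Pi$ be regular. In every regime of Table~\ref{tab:main} and for every $\epsilon>0$, any sequence of $(\alpha,\delta)$-fair algorithms for scenario $G$ satisfies
\[\limsup\ \Prob\big(\risk_P(\hat f)\le V^{*G}-\epsilon\big)\le\delta.\]
The algorithms may depend on $\Pi$.
\end{Theorem}

The right-hand side cannot be lowered in general, because an algorithm may ignore fairness with probability $\delta$.

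\begin{Remark}[\textbf{Cost of Group-Blindness}]
The accuracy lost by hiding the attribute is $V^{*{\rm blind}}-V^{*{\rm aware}}$. It is zero in all the sparse regimes. It equals $\Vb-W(\nu)$ when $N/K\to\nu$, and so grows continuously to its population value.

\citet{hou} instead compare the two scenarios by their excess risks, each over its own Bayes benchmark. By that comparison, many groups reverse the two-group ordering. In $({\rm S}_\infty)$ the blind excess risk tends to zero, while the aware excess risk tends to $\Vb-\Va$.
\end{Remark}

\section{Applications to Demographic Parity}\label{sec:dp}

In this section $\Y_0=\{0,1\}$ and the groups have equal sizes. Sections~\ref{sec:threshold} and~\ref{sec:finite} use $\varphi(u,c)=|u-c|^q$.

Let $\sum_{j=0}^m\beta_j(c)u^j$ be the best uniform approximation of $\varphi(\cdot,c)$ on $[0,1]$ by a polynomial of degree at most $m$. Let $e_m$ be the largest approximation error over $c$. Jackson's theorem gives $e_m\le Cq/m$ for an absolute constant $C$. If $q$ is an even integer and $m\ge q$, then $e_m=0$.

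\subsection{Sharp Sample Size Thresholds}\label{sec:threshold}

\begin{Corollary}[Reaching the Group-Blind Bayes Risk]\label{cor:threshold}
Consider regular balanced populations.
\begin{enumerate}
\item If $q$ is an even integer and $N\gg K^{1-1/q}$, some $(\alpha,\delta)$-fair blind algorithm has risk at most $\Vb+o_{\Prob}(1)$ at every population.
\item If $\alpha\le2^{-q}/(q+1)$, there is a population with $V_m>\Vb$ for all $m<q$ when $q$ is an even integer, and for all $m$ otherwise.
\item If $q=1$ and $\alpha\le1/4$, then for an absolute constant $C$ and all $m\ge2$,
\[\frac{\alpha}{Cm}\le\sup_\Pi\,(V_m-\Vb)\le\frac{C}{\alpha m}.\]
\end{enumerate}
The lower bounds in parts 2 and 3 are attained with $\X=\{0,1\}$.
\end{Corollary}

By Theorem~\ref{thm:lower} and part 2, the exponent in part 1 is sharp. For $q=2$ the reason for sufficiency is simple: $\U_P(f)={\rm Cov}(f(X),f(X'))$ for two independent members $X,X'$ of the same random group. A sample of size $N\gg\sqrt K$ contains many such pairs.

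\begin{Example}[Infinitely Many Transitions]\label{ex:stair}
Let $X=Y\in\{0,1\}$, and let the base rate of a group be uniform on $[0,1]$. Take $q=1$ and $\alpha=1/8$. Then
\[V_1=0.375,\qquad V_2=V_3=\tfrac12-\tfrac{\sqrt3}{8}\approx0.283,\qquad \Vb=0.25,\qquad \Va=0.125.\]
Every $V_m$ exceeds the limit $\Vb$, so infinitely many steps are strict. The label is a known function of the covariate, so all of this risk comes from the fairness requirement.
\end{Example}

\subsection{A Non-Asymptotic Excess Risk Bound}\label{sec:finite}

The next result does not use the model \eqref{eq:model}. Let $\mathcal F$ be the convex hull of a countable class $\mathcal H$ of binary functions on $\X$ with VC dimension $d\ge1$. Fix $m\ge1$. Let $\mathcal K_m$ be the set of groups observed at least $m$ times, and let $n_m=|\mathcal K_m|$. Writing $X_{k,i}$ for the $i$th observation from group $k$, put
\[\hat M_j(f)=\frac1{n_m}\sum_{k\in\mathcal K_m}\prod_{i=1}^jf(X_{k,i}),\qquad \hat\U(f)=\sum_{j=0}^m\beta_j\big(\hat M_1(f)\big)\hat M_j(f),\]
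\[\epsilon_m=e_m+C_{m,q}\sqrt{\frac{d\log(2K)+\log(2/\delta)}{n_m}}.\]
Let $\tilde f$ minimize the empirical risk over $\{f\in\mathcal F:\hat\U(f)\le\alpha+\epsilon_m\}$. The output is
\[\hat f=\frac12+\frac{\alpha}{\alpha+2\epsilon_m}\Big(\tilde f-\frac12\Big),\]
or the constant $1/2$ if $n_m=0$ or the feasible set is empty.

\begin{Theorem}[Non-Asymptotic Guarantee]\label{thm:finite}
There are a constant $C_{m,q}$, depending only on $m$ and $q$, and an absolute constant $C$ with the following property. For every $P$ with equal group sizes, with probability at least $1-\delta$ we have $\U_P(\hat f)\le\alpha$ and
\[\risk_P(\hat f)-\inf_{f\in\mathcal F:\,\U_P(f)\le\alpha}\risk_P(f)\le\frac{\epsilon_m}{\alpha}+C\sqrt{\frac{d+\log(2/\delta)}{N}}.\]
\end{Theorem}

When $K^{1-1/m}\ll N\le K$, the count $n_m$ is of order $N^m/K^{m-1}$. For $q=m=2$ and fixed $\delta$, the bound is therefore of order $\sqrt{Kd\log K}/(\alpha N)$.

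For $q=1$ and fixed $d$ and $\alpha$, taking $m$ of order $1/\epsilon$ gives excess risk $\epsilon$ from $K^{1-\Omega(\epsilon)}$ observations. Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold} show that $K^{1-O(\epsilon)}$ observations are necessary.

\subsection{The Worst-Group Disparity}

\citet{hou} measure multi-group unfairness by $\U^{\max}_P(f)=\max_k|u_k-c|$, which falls outside Definition~\ref{def:U}. Put $r(\tau)=\log\{\tau/(\tau-1)\}$ for $\tau>1$, and $r(\tau)=\infty$ for $0\le\tau\le1$. Let $\mathcal Q_\tau$ be the set of probability measures $Q$ on $\Z$ such that $\KL(Q\|\xi)\le r(\tau)$ for some $\xi$ in the support of $\Pi$. Define
\[V^{\max}(\tau)=\min\big\{\risk_\Pi(f):|Qf-\mu f|\le\alpha\text{ for all }Q\in\mathcal Q_\tau\big\}.\]

\begin{Theorem}[Exact Group-Blind Risk for $\U^{\max}$]\label{thm:max}
Let $\X$ be finite. Let $\Pi$ be balanced, and suppose that every measure in its support gives positive mass to every point of $\Z$. Suppose that $N,K\to\infty$ and $N/(K\log K)\to\tau\in[0,\infty)$.
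\begin{enumerate}
\item A blind algorithm, which does not depend on $\Pi$ and is $(\alpha,\delta)$-fair for $\U^{\max}$ at every $N$ and $K$, has risk at most $V^{\max}(\tau)+o_{\Prob}(1)$.
\item Any blind algorithms that are $(\alpha,\delta)$-fair for $\U^{\max}$ satisfy, for every $\epsilon>0$,
\[\limsup\ \Prob\big(\risk_P(\hat f)\le V^{\max}(\tau)-\epsilon\big)\le\delta.\]
\end{enumerate}
\end{Theorem}

Up to the coupon collector threshold $N=K\log K$, the best one can do is therefore to impose $|f(x)-\mu f|\le\alpha$ at every $x$. Protecting the worst group needs at least order $K\log K$ observations to improve on this. Controlling the mean squared disparity optimally needs only $N\gg\sqrt K$.

\section{Discussion}\label{sec:disc}

With many groups, the attainable accuracy depends on how many members of the same group the sample brings together. Groups that happen to be seen $m$ times certify fairness on behalf of all the others, to exactly the extent that $m$ moments allow. Group-specific treatment becomes useful only at $N\asymp K$.

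Several problems remain open. We have not determined the group-aware counterpart of Theorem~\ref{thm:max}. Our risk analysis assumes bounded relative group sizes, whereas heavy-tailed sizes would place different parts of a population in different regimes at once. Efficient computation of $V_m$ for rich covariate spaces is also open. Finally, we do not address the minimax rate for fixed $K$ under H\"older smoothness, which \citet{hou} also raise.

\newpage
\appendix
\begin{center}{\Large Supplement}\end{center}

\section{Basic Lemmas and Proof of Proposition~\ref{prop:order}}

Let $\omega$ be a concave non-decreasing modulus of continuity such that $|\varphi(u,c)-\varphi(u',c')|\le\omega(|u-u'|)+\omega(|c-c'|)$. The functions $\Psi$ and $\Phi$ are homogeneous of degree one in $\xi$ and bounded by a constant times $|\xi|$.

\begin{Lemma}\label{lem:basic}
Consider a pair $(\xi,F)$ with $\E|\xi|=1$ and $\pi=\E|\xi^\circ|>0$.
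\begin{enumerate}
\item[(a)] Replacing $F$ by $(1-t)F+t/2$, $t\in[0,1]$, multiplies $\U$ by at most $1-t$ and changes $\risk$ by at most $t/2$.
\item[(b)] If $\xi$ is $\mathcal G$-measurable, replacing $F$ by $\E[F\mid\mathcal G]$ preserves $\risk$ and does not increase $\U$.
\item[(c)] If $\E\xi|F-F'|\le\Delta$, then $|\risk(F)-\risk(F')|\le\Delta$ and $|\U(F)-\U(F')|\le2\omega(\Delta/\pi)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Tilt the probability measure by $|\xi^\circ|/\pi$. Under the tilted measure, $\U=\pi\E\varphi(Z,\E Z)$ with $Z=\xi^\circ F/|\xi^\circ|$. This is convex in $F$ and zero at constants, which gives (a). Parts (b) and (c) follow from Jensen's inequality for $\varphi(\cdot,c)$ and for $\omega$. The claims about $\risk$ hold because $|y-f|$ is affine and $1$-Lipschitz in $f\in[0,1]$.
\end{proof}

We call the operation in (a) \emph{shrinking}. It reduces unfairness from $\alpha+\eta$ to $\alpha$ at a cost of at most $\eta/(2\alpha)$ in risk. It applies equally to $\U_m$ and to the worst-group constraints.

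\begin{Lemma}\label{lem:simple}
Let $\Pi$ be regular and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Some blind simple rule $g$ has $\U_m(g)<\alpha$ and $\risk_\Pi(g)<V_m+\epsilon$. The same holds with $\U_\Pi$ and $\Vb$ in place of $\U_m$ and $V_m$.
\item[(b)] For $\nu\in(0,\infty]$, some simple rule of some level $l$, applied to a Poisson sample of intensity $\min(\nu,l)\xi$, has $\U<\alpha$ and $\risk<W(\nu)+\epsilon$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Shrink a nearly optimal rule so that its constraint is strict. By Lemma~\ref{lem:basic}(c), it suffices to approximate this rule in the norm $\E\xi|F-F'|$. For blind rules the norm is $\mu|f-f'|$, which is the same for all members of $\M_m$.

The bits of $x$ and the cell counts generate the $\sigma$-field of $(x,S)$. Martingale convergence, truncation and rounding therefore prove (a). They also prove (b) for finite $\nu$, taking $l\ge\nu$.

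For $\nu=\infty$, approximate $g(x,\xi)$ by a function of the first $l_0$ bits of $x$ that depends continuously on the level-$l_0$ cell masses of $\xi$. If $S$ has intensity $l\xi$, the level-$l_0$ counts divided by $l$ converge in probability to these masses as $l\to\infty$. Substitute them, truncate and round.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
\textbf{Part 1.} By regularity, $\xi$ is a bounded random element of a separable $L^1$ space. Also $K^{-1}\sum_k|\xi_k|\to1$. Hence $\Pi_P\to\Pi$ almost surely in the Wasserstein distance of that space. Given $P$, we can thus couple a uniform $I\in[K]$ with $\xi\sim\Pi$ so that $\E\|\xi-KP(A=I,\cdot)\|_1\to0$.

The map $(w,v,c)\mapsto w\varphi(v/w,c)$ is uniformly continuous on $0\le v\le w\le2B$, $0\le c\le1$. So the pairs $(\xi,F)$ and $(KP(A=I,\cdot),F)$ have the same risk and unfairness up to $o(1)$, uniformly over all random $F$.

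Taking $F$ non-random and shrinking proves the blind claim. For the aware claim, let $F$ be a function of one of $I$ and $\xi$. Average it given the other, using Lemma~\ref{lem:basic}(b), and shrink.

\textbf{Part 2.} We have $\Pi\in\M_{m+1}\subset\M_m$, so $V_m\ge V_{m+1}\ge\Vb$. Let $g$ be a blind simple rule and let $\Pi_m\in\M_m$. By the method of moments, the cell masses under $\Pi_m$ converge in law to those under $\Pi$. Their second moments are bounded, so $\U_{\Pi_m}(g)\to\U_\Pi(g)$. Hence $\U_m(g)\to\U_\Pi(g)$, and Lemma~\ref{lem:simple}(a) gives $V_m\to\Vb$.

\textbf{Part 3.} Thinning a Poisson sample and applying Lemma~\ref{lem:basic}(b) shows that $W$ is non-increasing on $[0,\infty)$. Averaging given $\xi$ shows $W(\nu)\ge\Va$, and Lemma~\ref{lem:simple}(b) then gives continuity at $\infty$. Samples of intensities $\nu\xi$ and $\nu'\xi$ can be coupled to agree with conditional probability at least $1-B|\nu-\nu'|$. Continuity at finite $\nu$ follows from Lemma~\ref{lem:basic}(c) and shrinking. At $\nu=0$ the sample is empty, so $W(0)=\Vb$.
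\end{proof}

\section{Proof of Theorem~\ref{thm:fair}}

Fix $P$ and extend the data to an unlimited stream. For each level, the vectors $S_{k,l}$ are independent over $k$. Thus $T_i$ is a sum of independent indicators, and ${\rm Var}_P\,T_i\le\E_PT_i$. Chebyshev's inequality gives
\begin{equation}\label{eq:cover}
\Prob_P(P\notin\CS)\le\sum_{i:\,\Lambda_i\ge1}2^{-i-1}\delta\,\Lambda_i^{-1/2}\le\delta/2.
\end{equation}

Let $\mathcal I$ be the non-random set of indices with $\Prob_P(\U_P(f_i)>\alpha)\le2^{-i-1}\delta$. With probability at least $1-\delta/2$, every $f_i$ with $i\in\mathcal I$ is $\alpha$-fair. If $P\in\CS$, every admissible index lies in $\mathcal I$. The index $1$ is always admissible, and the constant $1/2$ has unfairness zero. So the output is $\alpha$-fair with probability at least $1-\delta$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

\textbf{Step 1: what the confidence set identifies.} In each regime and for each fixed $i$, $\Lambda_i$ tends either to $\infty$ or to $0$. Call $i$ \emph{informative} in the first case. In $({\rm S}_m)$ this means $|\s_i|\le m$. In the other regimes every $i$ is informative. By \eqref{eq:cover} and dominated convergence, $\Prob(P\in\CS)\to1$. Since $N\to\infty$, the algorithm passes its first step with probability tending to one.

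For a level-$l$ count vector $\s$, let $\xi^\s$ be the corresponding monomial in the cell masses of $\xi$. If $(l,\s)=(l_i,\s_i)$, then
\[\frac{\E_QT_i}{\Lambda_i}=\frac{(\nu_l/\nu_1)^{|\s|}}{\s!}\int e^{-\nu_l|\xi|}\xi^\s\,d\Pi_Q .\]
The factor in front has a positive finite limit. Put $\nu_l^*=\lim\nu_l$. For $Q=P$, the law of large numbers gives convergence in probability in
\begin{equation}\label{eq:mom}
\int e^{-\nu_l|\xi|}\xi^\s\,d\Pi_Q\longrightarrow\int e^{-\nu_l^*|\xi|}\xi^\s\,d\Pi .
\end{equation}

For informative $i$, membership of $Q$ in $\CS$ implies
\[\big(T_i/\Lambda_i-\E_QT_i/\Lambda_i\big)^2\le o(1)\cdot\E_QT_i/\Lambda_i .\]
Apply this first to $P$ and then to a general $Q\in\CS$. It follows that \eqref{eq:mom} holds in probability, uniformly over $Q\in\CS$, for every informative pair $(l,\s)$.

\textbf{Step 2: reduction to a deterministic claim.} Let $V$ be the risk asserted by the theorem. Take the corresponding simple rule $g=g_{i_0}$ from Lemma~\ref{lem:simple}. Its population risk $\risk(g)$ is less than $V+\epsilon$. We shall prove the following claim.

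\begin{quote}
If $Q=Q_K$ is a deterministic sequence satisfying \eqref{eq:mom} for all informative pairs, possibly along a subsequence, then $\Prob_Q(\U_Q(f_{i_0})>\alpha)\to0$ and $\E_Q\risk_Q(f_{i_0})\to\risk(g)$.
\end{quote}

The claim implies that, with probability tending to one, $i_0$ is admissible and $\sup_{Q\in\CS}\E_Q\risk_Q(f_{i_0})\le V+2\epsilon$. Otherwise, since there are only countably many pairs, Step 1 would supply a sequence that contradicts the claim.

If in addition $P\in\CS$, the selected index $i$ has $\E_P\risk_P(f_i)\le V+2\epsilon$. With probability tending to one, every group has mass at most $2B/K$. Given such a $P$, each $\risk_P(f_i)$ is a sum of $K$ independent terms in $[0,2B/K]$. Hoeffding's inequality and a union bound over $i\le K$ give $\risk_P(\hat f)\le V+3\epsilon$ with probability tending to one. It remains to prove the claim.

\textbf{Step 3: the sparse regimes.} Here $g$ is blind and all $\nu_l$ eventually equal $\nu_1\to0$. Put $\tilde\Pi_Q=e^{-\nu_1|\xi|}\Pi_Q$. Sum \eqref{eq:mom} over $|\s|=1$ and use $\int|\xi|\,d\Pi_Q=1$ to get
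\begin{equation}\label{eq:tilt}
\int(1+|\xi|)\,d(\Pi_Q-\tilde\Pi_Q)\to0.
\end{equation}
Thus the $(X,Y)$-marginal of $Q$ converges to $\mu$ on every cell. The risk and the overall acceptance rate of $g$ converge accordingly. We must show $\limsup\U_Q(g)<\alpha$.

\emph{Regime $({\rm S}_1)$.} Jensen's inequality within each group and \eqref{eq:U1} give $\limsup\U_Q(g)\le\U_1(g)$.

\emph{Regime $({\rm S}_m)$ with $m\ge2$.} View $\xi$ as a measure on the compact space $\{0,1\}^{\mathbb N}\times\{0,1\}$, with the weak topology. Cell masses are continuous and the sets $\{|\xi|\le t\}$ are compact. By Markov's inequality $\Pi_Q$ is tight. Pass to any weakly convergent subsequence, with limit $\Pi'$. By \eqref{eq:tilt}, $\tilde\Pi_Q$ has the same limit.

By \eqref{eq:mom}, the $m$th moments of $\tilde\Pi_Q$ are bounded. Uniform integrability and Fatou's lemma give, at every level,
\begin{equation}\label{eq:limit}
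\E_{\Pi'}\xi^\s=\E_\Pi\xi^\s\quad(|\s|<m),\qquad \E_{\Pi'}\xi^\s\le\E_\Pi\xi^\s\quad(|\s|=m).
\end{equation}
In particular $\E_{\Pi'}\xi=\mu$, so $\xi$ is almost surely carried by $\Z$, and $\Pi'\in\M_{m-1}$.

The mean of $|\xi|$ is one under each $\Pi_Q$ and under $\Pi'$. So $|\xi|$ is uniformly integrable under $\Pi_Q$, and $\U_Q(g)\to\U_{\Pi'}(g)\le\U_{m-1}(g)$. This proves the statement with $V_{m-1}$.

Suppose $\Pi$ is balanced. Summing \eqref{eq:limit} with multinomial weights gives $\E_{\Pi'}|\xi|^m\le1$, while $\E_{\Pi'}|\xi|=1$. Hence $|\xi|=1$ almost surely, and all the inequalities in \eqref{eq:limit} are equalities. So $\Pi'\in\M_m$ and $\limsup\U_Q(g)\le\U_m(g)$.

Suppose instead that the second case of Assumption~\ref{ass:size} holds. The Gram matrix under $\Pi$ of the monomials of degree at most $m$ is then invertible. Fix $t\in(0,1)$. There is a polynomial $p_K$ of degree at most $m$ such that
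\[(1-t)\tilde\Pi_Q+t(1+p_K)\Pi\]
has exactly the moments of $\Pi$ of orders $0,\ldots,m$. By \eqref{eq:mom}, $p_K\to0$ uniformly on the support of $\Pi$. So this measure is eventually nonnegative and belongs to $\M_m$. With \eqref{eq:tilt}, this gives $\limsup\U_Q(g)\le\U_m(g)+O(t)$. Let $t\to0$.

\emph{Regime $({\rm S}_\infty)$.} Now \eqref{eq:limit} holds for every $m$. Since $|\xi|$ is bounded under $\Pi$, the moments determine the law, and $\Pi'=\Pi$. Hence $\U_Q(g)\to\U_\Pi(g)$.

\textbf{Step 4: the regimes $({\rm L}_\nu)$, $0<\nu\le\infty$.} Let $l$ be the level of $g$, so that $\nu_l^*=\min(\nu,l)\in(0,\infty)$. Take a subsequential limit $\Pi'$ as before. The integrands in \eqref{eq:mom} now converge uniformly to bounded continuous functions.

So $\Pi'$ and $\Pi$ induce the same mixed Poisson law of level-$l$ counts. Its generating function is the Laplace transform of the cell masses on a set with nonempty interior. The cell masses therefore have the same law under $\Pi'$ and $\Pi$. As in Step 3, $|\xi|$ is uniformly integrable under $\Pi_Q$, which also gives $\max_kQ(A=k)\to0$.

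Write $\xi_k'=KQ(A=k,\cdot)$ and $F_k=g(\cdot,S_{k,l})$. Let $c$ be the population acceptance rate of $g$. Consider the averages over $k$ of
\[\Psi(\xi_k',F_k),\qquad(\xi_k')^\circ F_k,\qquad|(\xi_k')^\circ|,\qquad\Phi(\xi_k',F_k,c).\]
Each has variance $O(\max_kQ(A=k))$. The mean of each term is a continuous function of $\nu_l$ and of the level-$l$ cell masses of $\xi'_k$, bounded by a multiple of $|\xi_k'|$. So the four averages converge in $L^2$ to their population values. By uniform continuity of $\varphi$, $\U_Q(f_{i_0})$ converges in probability to $\U(g)<\alpha$. Also $\E_Q\risk_Q(f_{i_0})\to\risk(g)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

The blind entries in the regimes $({\rm L}_\nu)$ and both entries in $({\rm L}_\infty)$ follow from Proposition~\ref{prop:order}(1). For the remaining entries it suffices to treat aware algorithms.

\textbf{Step 1: Poissonization and concentration.} This step applies to any population with $\E|\xi|^2<\infty$ and $|\mu^\circ|>0$. Put
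\[\nu_+=\big(1+\min(N,K)^{-1/3}\big)N/K .\]
Given the groups, draw independent Poisson samples $S_k$ of intensity $\nu_+\xi_k$. By Chebyshev's inequality, their total size is at least $N$ with probability tending to one. Order the labelled points at random and give the first $N$ to the algorithm. If there are too few, output $1/2$. This changes the joint law of $(P,\hat f)$ by $o(1)$ in total variation.

Let $\mathcal S$ be the $\sigma$-field generated by the $S_k$, the ordering and the randomness of the algorithm. Given $\mathcal S$, the $\xi_k$ are independent with posterior laws $\Pi(\cdot\mid S_k)$. Extend $\varphi$ by $\varphi(u,c)=\varphi(u,1)$ for $c>1$. With $\hat f_k=\hat f(\cdot,k)$, define
\[\tilde\risk=\frac1K\sum_k\E[\Psi(\xi_k,\hat f_k)\mid\mathcal S],\qquad \tilde c=\frac1{K|\mu^\circ|}\sum_k\E[\xi_k^\circ\hat f_k\mid\mathcal S],\]
\[\tilde\U=\frac1K\sum_k\E[\Phi(\xi_k,\hat f_k,\tilde c)\mid\mathcal S].\]
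The corresponding averages without conditional expectations have expected conditional variance $O(1/K)$. Moreover $K^{-1}\sum_k|\xi_k|\to1$ and $K^{-1}\sum_k|\xi_k^\circ|\to|\mu^\circ|$. So the acceptance rate of $\hat f$ is $\tilde c+o_{\Prob}(1)$, and
\begin{equation}\label{eq:post}
\risk_P(\hat f)=\tilde\risk+o_{\Prob}(1),\qquad\U_P(\hat f)=\tilde\U+o_{\Prob}(1).
\end{equation}

\textbf{Step 2: awareness does not help when $N\ll K$.} If $\nu_+\to0$, then
\[\E\int|\xi|\;d\big|\Pi(\cdot\mid S_1)-\Pi\big|\to0 .\]
Indeed, for an empty sample the posterior density $e^{-\nu_+|\xi|}/\E e^{-\nu_+|\xi|}$ tends boundedly to one. Nonempty samples contribute at most $\nu_+(\E|\xi|^2+1)$.

We may therefore replace each posterior in \eqref{eq:post} by the prior. Put $\bar f=K^{-1}\sum_k\hat f_k$, an $\mathcal S$-measurable blind classifier. Since $\Psi$ is affine and $\Phi$ is convex in the classifier,
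\begin{equation}\label{eq:blind}
\risk_P(\hat f)=\risk_\Pi(\bar f)+o_{\Prob}(1),\qquad\U_P(\hat f)\ge\U_\Pi(\bar f)-o_{\Prob}(1).
\end{equation}
Together with shrinking, this proves the lower bound in $({\rm S}_\infty)$.

\textbf{Step 3: a least favorable population.} Consider $({\rm S}_m)$ and fix $v<V_m$. The set
\[\mathcal F_v=\{f:\X\to[0,1]\ :\ \risk_\Pi(f)\le v\}\]
is convex and weakly compact in $L^2(\mu)$. If it is empty, \eqref{eq:blind} suffices. By Lemma~\ref{lem:basic}, each $\U_{\Pi'}$ with $\Pi'\in\M_m$ is norm continuous on this set. It is also convex, hence weakly lower semicontinuous.

By the definition of $V_m$, the weakly open sets $\{\U_{\Pi'}>\alpha\}$ cover $\mathcal F_v$. Choose a finite subcover, indexed by $\Pi_1,\ldots,\Pi_n$. Then $\min_{f\in\mathcal F_v}\max_j\U_{\Pi_j}(f)>\alpha$. The minimax theorem gives probability weights $w_j$ and $\eta>0$ with $\sum_jw_j\U_{\Pi_j}\ge\alpha+\eta$ on $\mathcal F_v$.

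Put $\Pi^*=\sum_jw_j\Pi_j\in\M_m$. All the $\Pi_j$ have mean $\mu$, so they assign the same risk and acceptance rate to $f$. Therefore
\begin{equation}\label{eq:lfp}
\risk_{\Pi^*}=\risk_\Pi,\qquad\U_{\Pi^*}(f)=\sum_jw_j\U_{\Pi_j}(f)\ge\alpha+\eta\quad\text{for all }f\in\mathcal F_v .
\end{equation}

\textbf{Step 4: indistinguishability.} On samples with $j$ points, listed in random order, the law of $S_1$ is the measure $(\nu_+^j/j!)\,\E[e^{-\nu_+|\xi|}\xi^{\otimes j}]$. For $j\le m$, expand the exponential to order $m-j$. The terms $\E[|\xi|^r\xi^{\otimes j}]$ with $r+j\le m$ are marginals of the first $m$ moment measures, so they agree under $\Pi$ and $\Pi^*$.

The remainders, and the probability of more than $m$ points, are $O(\nu_+^{m+1}\E|\xi|^{m+1})$. So the two laws of $(S_1,\ldots,S_K)$ are at total variation distance
\[O(K\nu_+^{m+1})=O(N^{m+1}/K^m)\to0 .\]

The algorithm is also fair when the groups are drawn from $\Pi^*$. By \eqref{eq:blind} for $\Pi^*$ and by \eqref{eq:lfp}, $\Prob(\bar f\in\mathcal F_v)\le\delta+o(1)$ under $\Pi^*$. This event is $\mathcal S$-measurable, so the same bound holds under $\Pi$. The first identity in \eqref{eq:blind} completes the proof for $({\rm S}_m)$.

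\textbf{Step 5: the regime $({\rm L}_\nu)$ with $\nu<\infty$.} Suppose that $\Prob(\risk_P(\hat f)\le v)\ge\delta+2\gamma$ along a subsequence, for some $\gamma>0$. We show that $W(\nu)\le v$.

Fix $\eta\in(0,1)$. By fairness and \eqref{eq:post}, the event $\{\tilde\risk\le v+\eta,\ \tilde\U\le\alpha+\eta,\ \tilde c\le2\}$ eventually has probability at least $\gamma$. So for some $c_0$ depending on $K$, the $\mathcal S$-measurable event
\[E=\{\tilde\risk\le v+\eta,\ \tilde\U\le\alpha+\eta,\ |\tilde c-c_0|\le\eta\}\]
has probability at least $\gamma\eta/2$. Let $I$ be an independent uniform index, and define
\[g(x,s)=\E[\hat f(x,I)\mid S_I=s,\,E].\]
Given $E$ and $S_I=s$, the group $\xi_I$ has law $\Pi(\cdot\mid s)$ and is independent of $\hat f_I$. With $F=g(\cdot,S_I)$, Jensen's inequality gives
\[\E[\Psi(\xi_I,F)\mid E]\le v+\eta,\qquad\big|\E[\xi_I^\circ F\mid E]/|\mu^\circ|-c_0\big|\le\eta,\]
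\[\E[\Phi(\xi_I,F,c_0)\mid E]\le\alpha+\eta+B\omega(\eta).\]

Conditioning on $E$ barely changes the law of one random group. For any measurable set $D$, the fraction of $k$ with $S_k\in D$ has variance at most $1/(4K)$. By the Cauchy--Schwarz inequality,
\[|\Prob(S_I\in D\mid E)-\Prob(S_1\in D)|\le\{4K\Prob(E)\}^{-1/2}\to0 .\]
Since also $\nu_+\to\nu$, the law of $(\xi_I,S_I)$ given $E$ converges in total variation to the law of $(\xi,S)$ in the definition of $W(\nu)$.

All integrands are bounded. Hence for large $K$ the rule $g$ has $\risk\le v+2\eta$ and $\U\le\alpha+2\eta+(B+1)\omega(2\eta)$ under that law. Shrinking and letting $\eta\to0$ gives $W(\nu)\le v$. \qed

\section{Proof of Corollary~\ref{cor:threshold} and Derivation of Example~\ref{ex:stair}}

\textbf{Upper bounds.} For $m\ge2$, every $\Pi'\in\M_m$ is balanced, because $\E|\xi|=\E|\xi|^2=1$. The first $m$ moments of $\xi f$ agree under $\Pi$ and $\Pi'$, so $\U_m\le\U_\Pi+2e_m$. Shrinking gives $V_m-\Vb\le e_m/\alpha$. This is the upper bound in part 3.

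It also gives $V_q=\Vb$ for even $q$. Part 1 follows by running Algorithm~\ref{alg:main} on $\min\{N,\lfloor K^{1-1/(q+1/2)}\rfloor\}$ observations, a sample size in regime $({\rm S}_q)$.

\textbf{A family of examples.} Let $X=Y\in\{0,1\}$, and let the base rate $\theta$ of a group have a law $\pi$ with mean $1/2$. A blind classifier with $b=f(1)-f(0)$ has risk $(1-b)/2$ and disparities $b(\theta-1/2)$.

Let $a_\infty=\E_\pi|\theta-1/2|^q$. Let $a_m$ be the supremum of $\E|\theta-1/2|^q$ over laws on $[0,1]$ with the same first $m$ moments as $\pi$. Then $\U_m(f)=|b|^qa_m$, using \eqref{eq:U1} when $m=1$. For $\alpha\le a_\infty$ it follows that
\begin{equation}\label{eq:ex}
V_m=\tfrac12\big\{1-(\alpha/a_m)^{1/q}\big\},\qquad\Vb=\tfrac12\big\{1-(\alpha/a_\infty)^{1/q}\big\}.
\end{equation}

\textbf{Part 2.} Let $\pi$ be uniform, so that $a_\infty=2^{-q}/(q+1)$. Let $h$ be $|\theta-1/2|^q$ minus its $L^2(\pi)$ projection on the polynomials of degree at most $m$. In the stated cases $h$ is bounded and nonzero. For small $t>0$, the density $1+th$ has the first $m$ moments of $\pi$. It increases $\E|\theta-1/2|^q$ by $t\int h^2\,d\pi>0$. Hence $a_m>a_\infty$.

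\textbf{Lower bound in part 3.} We use the following consequence of Bernstein's theorem on the approximation of $|x|$ \citep{lepski,cai}. For every $m$ there are two symmetric laws on $[-1,1]$ with the same first $m$ moments whose means of $|x|$ differ by at least $1/(Cm)$.

Map both laws affinely to $[0,1]$, and mix each in equal parts with the uniform law on $\{0,1\}$. The resulting values $a<a'$ of $\E|\theta-1/2|$ lie in $[1/4,1/2]$ and differ by at least $1/(4Cm)$. Let $\pi$ be the law with value $a$. By \eqref{eq:ex},
\[V_m-\Vb\ge\frac\alpha2\Big(\frac1a-\frac1{a'}\Big)\ge2\alpha(a'-a).\]

\textbf{Example~\ref{ex:stair}.} Here $a_\infty=1/4$ and $a_1=1/2$. Also $a_2=a_3=1/\sqrt{12}$. The standard deviation is an upper bound, and the uniform law on the two points $1/2\pm1/\sqrt{12}$ attains it and matches three moments.

An aware rule with acceptance rate $u(\theta)$ has risk at least
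\[\E|u-\theta|\ge\E|\theta-c|-\alpha\ge1/8 .\]
Equality holds for $u=1/4+\theta/2$, implemented with only one type of error in each group. \qed

\section{Proof of Theorem~\ref{thm:finite}}

Generate $X_{k,1},X_{k,2},\ldots$ in advance for every group, independently of the labels $A_1,\ldots,A_N$. Put $M_j(f)=K^{-1}\sum_ku_k^j$.

For $f\in\mathcal F$ and $j\le m$, the product $\prod_{i\le j}f(x_i)$ is a convex combination of products $\prod_{i\le j}h_i(x_i)$ with $h_i\in\mathcal H$. By Sauer's lemma, the latter take at most $(K+1)^{dm}$ patterns on any $K$ tuples. We bound the deviation in two stages.

First, the $K$ tuples are independent. Symmetrization and the bounded differences inequality show that the average of $\prod_{i\le j}f(X_{k,i})$ over all $K$ groups is within $C\sqrt{\{md\log(2K)+\log(2/\delta)\}/K}$ of $M_j(f)$. This holds for all $f$ and $j$ with probability at least $1-\delta/3$.

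Second, given the tuples and $n_m$, the set $\mathcal K_m$ is uniform among subsets of its size. Apply Hoeffding's inequality for sampling without replacement and a union bound over the patterns. With probability at least $1-2\delta/3$, the two stages together give
\[\sup_{f\in\mathcal F,\,j\le m}|\hat M_j(f)-M_j(f)|\le\eta:=C\sqrt{\frac{md\log(2K)+\log(2/\delta)}{n_m}}.\]

The best approximating polynomials are bounded by $2$ on $[0,1]$. So $\sum_j|\beta_j(c)|\le B_m$ for a constant $B_m$ depending only on $m$. Since $\varphi$ is $q$-Lipschitz in $c=M_1(f)$,
\[|\hat\U(f)-\U_P(f)|\le q\eta+e_m+B_m\eta\le\epsilon_m\]
for a suitable $C_{m,q}$.

Thus every $\alpha$-fair $f\in\mathcal F$ is feasible, and $\U_P(\tilde f)\le\alpha+2\epsilon_m$. Shrinking makes $\hat f$ fair at a cost of at most $\epsilon_m/\alpha$. Finally, the risk is affine in $f$. So the VC inequality for $\mathcal H$ bounds the deviation of the empirical risk over $\mathcal F$ by $C\sqrt{\{d+\log(2/\delta)\}/N}$, with probability at least $1-\delta/3$. \qed

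\section{Proof of Theorem~\ref{thm:max}}

Write $D=|\Z|$ and $r=r(\tau)$. Under \eqref{eq:model}, the $(X,Y)$-marginal of $P$ and its empirical version $\hat\mu$ converge in probability to $\mu$. So risks and overall acceptance rates converge uniformly over blind $f$.

\textbf{The algorithm.} Put $n_0=\sqrt{\log K}$ and $t=\min(n_0,N)^{-1/4}$. Return $1/2$ unless
\[3t\le\min(\alpha,1)\qquad\text{and}\qquad\{(3/t)^D+1\}\,2^De^{-1/(2t^2)}\le\delta .\]
Both conditions hold for large $N$ and $K$. If every group has at least $n_0$ observations, let $\hat{\mathcal Q}$ consist of the $K$ empirical group distributions $\hat P_k$. Otherwise let $\hat{\mathcal Q}$ consist of all distributions on $\Z$. Minimize the empirical risk subject to
\[|Qf-\hat\mu f|\le\alpha-3t\quad\text{for all }Q\in\hat{\mathcal Q}.\]

\textbf{Fairness.} Fix any $P$. Choose at most $(3/t)^D$ groups whose true distributions form a $t$-net, in $\ell_1$, of all the group distributions. An empirical distribution based on $n\ge t^{-4}$ points has $\ell_1$ error above $t$ with probability at most $2^De^{-1/(2t^2)}$.

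Apply this bound to $\hat\mu$ and, given the group labels, to each chosen group that has at least $n_0$ observations. With probability at least $1-\delta$, $\hat\mu$ is within $t$ of the true marginal and every group distribution is within $2t$ of $\hat{\mathcal Q}$. Every feasible $f$ is then $\alpha$-fair.

\textbf{Upper bound.} It suffices to show that $\hat{\mathcal Q}$ lies within $o_{\Prob}(1)$ of $\mathcal Q_\tau$, since a slightly shrunk minimizer for $V^{\max}(\tau)$ is then feasible. This is trivial for $\tau\le1$.

For $\tau>1$, take $r<r'<r''$, so that $\tau(1-e^{-r'})>1$. The number $N_k$ of observations in group $k$ satisfies
\[\E e^{-r'N_k}\le\exp\{-(N/K)(1-e^{-r'})\}\le K^{-1-\gamma}\]
for some $\gamma>0$ and all large $K$. By Markov's inequality, $\Prob(N_k<n_0)\le e^{r'n_0}K^{-1-\gamma}=o(1/K)$. The method of types gives
\[\Prob\big(\KL(\hat P_k\|\xi_k)>r''\mid N_k,\xi_k\big)\le(N_k+1)^De^{-r''N_k}\le Ce^{-r'N_k}.\]
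So with probability tending to one, every $N_k$ is at least $n_0$ and every divergence is at most $r''$. By convexity, $(r/r'')\hat P_k+(1-r/r'')\xi_k\in\mathcal Q_\tau$. Let $r''\downarrow r$.

\textbf{Lower bound.} Extra observations can be discarded, and $V^{\max}$ is constant on $[0,1]$. So we may assume $\tau>0$. Fix $\eta>0$. By convexity of $\KL$, the set $\mathcal Q_\tau$ has an $\eta$-net $Q_1,\ldots,Q_n$ in $\ell_1$ such that $\kappa_j=\KL(Q_j\|\xi^{(j)})<r$ for some $\xi^{(j)}$ in the support of $\Pi$.

Consider the slightly smaller groups $\zeta_j=e^{-\kappa_j}Q_j$. Their Poisson divergence from $\xi^{(j)}$ is
\begin{equation}\label{eq:poi}
\sum_{z\in\Z}\Big\{\zeta_j(z)\log\frac{\zeta_j(z)}{\xi^{(j)}(z)}-\zeta_j(z)+\xi^{(j)}(z)\Big\}=1-e^{-\kappa_j}<\frac1\tau .
\end{equation}
Split $[K]$ into $n$ blocks of nearly equal size. In the \emph{planted model}, replace one uniformly chosen group in block $j$ by $\zeta_j$, for each $j$. Poissonize as in Section~\ref{sec:lowerproof}, so that $\nu_+\sim\tau\log K$.

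Let $L_j$ be the likelihood ratio of a Poisson sample from $\zeta_j$ against a Poisson sample from a group drawn from $\Pi$. Under $\zeta_j$, the count vector divided by $\nu_+$ tends to $\zeta_j$. Restrict the mixture in the denominator to a small neighborhood of $\xi^{(j)}$, which has positive probability. Then \eqref{eq:poi} shows that, for some $\gamma>0$, $L_j\le K^{1-\gamma}$ with probability tending to one under $\zeta_j$.

The likelihood ratio of block $j$ is the average of $L_j(S_k)$ over the block. Under the original model, the average of $L_j\mathbf 1(L_j\le K^{1-\gamma})$ has mean tending to one and variance $O(K^{-\gamma})$. The remainder is nonnegative with mean tending to zero. So the block likelihood ratio tends to one in $L^1$. As $n$ is fixed, the two models for the data are at total variation distance $o(1)$.

In the planted model, the $(X,Y)$-marginal still converges to $\mu$. Fairness therefore gives $\max_j|Q_j\hat f-\mu\hat f|\le\alpha+\eta$ with probability at least $1-\delta-o(1)$. The same holds in the original model. On this event $\sup_{Q\in\mathcal Q_\tau}|Q\hat f-\mu\hat f|\le\alpha+2\eta$, and shrinking gives $\risk_\Pi(\hat f)\ge V^{\max}(\tau)-\eta/\alpha$. Let $\eta\to0$. \qed

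\end{document}
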